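# A Short Proof of the Scalarization of Well-Posedness for Set Optimization Using Coradiant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a set optimization problem ordered by a proper, closed, solid, pointed coradiant set $D$ with $D+D(0)=D$, and a feasible point at which the associated distance-type scalarization vanishes. Yao and Li characterized LP well-posedness and strong DH-well-posedness at such a point through a scalar problem. We prove both characterizations by one cycle of four short implications, working directly from the definitions. Their assumption that the feasible set equals the domain of the objective map is not needed. We also show that their characterization of strong B-well-posedness fails as stated, and prove it under the additional assumption that the two solution maps involved agree at zero.

*2010 Mathematics Subject Classification.* Primary 49J53; Secondary 49K40, 90C30

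*Keywords.* Set optimization, Coradiant set, Levitin–Polyak well-posedness, Scalarization

## 1. Introduction

Under the set criterion of Kuroiwa [4], a set-valued map is minimized by comparing its values as whole sets. Well-posedness asks whether approximate solutions must approach exact ones. In the version of Levitin and Polyak [5], abbreviated LP, the approximate solutions may be slightly infeasible. For scalar problems, the description of well-posedness by diameters of sublevel sets goes back to Furi and Vignoli [2]; see Zhu and Xia [11] for the LP case.

A common way to study well-posedness with a non-scalar objective is to pass to a scalar problem. Miglierina et al. [6] did this in vector optimization, and Zhang et al. [10] in set optimization. Crespi et al. [1] developed a direct approach, and Som and Vetrivel [8] compared pointwise notions. Peng et al. [7] gave sufficient conditions for LP well-posedness under orders induced by improvement sets.

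The closest works are [3] and [9]. Khoshkhabar-amiranloo and Khorram [3] scalarized LP, strong DH- and strong B-well-posedness for orders induced by convex cones. Yao and Li [9], whose account of [3] we follow, treated coradiant sets. Their main result is the scalar characterization of the first two notions [9, Theorems 5.6 and 5.10, Corollary 5.12]. Their proof, the only one we know in this generality, establishes each equivalence separately. It relies on:

- monotonicity and translation properties of the scalarizing function;
- a closure lemma and a change-of-direction proposition;
- a minimality theorem whose proof is referred to [3];
- a scalar criterion quoted from [11].

Along the way, an argument with an interior point of the ordering cone is carried out five times.

In this paper we keep the hypotheses $D+D(0)=D$ and $\rho^l_{F(\bar x)}\circ F(\bar x)=0$ of [9] and arrange the four conditions in a cycle. Three of the implications then amount to unwinding definitions, and the fourth uses the interior-point argument once. None of the auxiliary results above is required, and the hypothesis $M=\operatorname{Dom}(F)$ of [9, Theorem 5.6] drops out. The interior-point argument is standard, and the comparison of level sets that it yields appears, with other constants, in the proof of [9, Theorem 5.10]. The simplification lies in the order of the implications.

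The remaining characterization, [9, Theorem 5.13], concerns strong B-well-posedness. It cannot be proved as stated, because both of its implications have counterexamples on the real line. We give a corrected statement.

Section 2 fixes the notation and definitions. Section 3 proves the main theorem. Section 4 contains the corrected characterization and the counterexamples.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces. We write $N_r(y)$ for the open ball of radius $r$ about $y$, and $d(y,A)$ for the distance from $y$ to $A$. By convention, $d(y,\emptyset)=+\infty$ and $\operatorname{diam}\emptyset=0$.

A set $D\subseteq Y$ is *coradiant* if $tD\subseteq D$ for all $t>1$. As in [9], $D$ is always a proper, closed, solid, pointed coradiant set with $D+D\subseteq D$. It generates the cone
$$D(0):=\{0\}\cup\bigcup_{t>0}tD .$$
For $A,B\subseteq Y$, the relation $A\le^l B$ means $B\subseteq A+D$.

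Since $D$ is proper and solid, $\operatorname{int}D(0)$ contains a unit vector. Fix any such vector $e$. Choose $c\ge1$ with $N_{2/c}(e)\subseteq D(0)$, and put $u:=ce$. Then $u\in D(0)\setminus\{0\}$, and scaling gives
$$N_{2\alpha}(\alpha u)\subseteq D(0)\qquad\text{for all }\alpha>0. \tag{1}$$

Let $F:X\rightrightarrows Y$ and $\emptyset\ne M\subseteq\operatorname{Dom}(F)$, and fix $\bar x\in M$. We consider the problems
$$\textbf{(SOP)}\quad \min_{x\in M}F(x),\qquad\qquad \textbf{(OP)}\quad \min_{x\in M}f(x),$$
where $f:X\to[0,+\infty]$ is given by
$$f(x):=\rho^l_{F(\bar x)}\circ F(x)=\sup_{b\in F(\bar x)}d\big(b,F(x)+D\big).$$
Problem (OP) is denoted by $(\mathrm{OP}_{F(\bar x)})$ in [9]. If $b+y\in F(x)+D$, then $d(b,F(x)+D)\le\|y\|$. Thus
$$F(x)\le^l F(\bar x)+y\ \Longrightarrow\ f(x)\le\|y\|. \tag{2}$$

The approximate solution sets of the two problems are
$$L(q,\alpha):=\{x\in X: d(x,M)\le\alpha,\ F(x)\le^l F(\bar x)+\alpha q\},\qquad q\in D(0),\ \alpha\ge0,$$
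$$G(\alpha):=\{x\in X: d(x,M)\le\alpha,\ f(x)\le\inf\nolimits_M f+\alpha\},\qquad \alpha>0.$$
We also set $G(0):=\operatorname{argmin}(f,M)$ and $\Phi(\alpha):=L(e,\alpha)$ for $\alpha\ge0$. A map $H:\mathbb R_+\rightrightarrows X$ is *upper semicontinuous at* $0$ if every open set containing $H(0)$ contains $H(\alpha)$ for all small $\alpha>0$.

**Definition 2.1.** A sequence $\{x_n\}\subseteq X$ with $d(x_n,M)\to0$ is *LP-minimizing*

(i) for (OP), if $f(x_n)\to\inf_M f$;

(ii) for (SOP) at $\bar x$, if $F(x_n)\le^l F(\bar x)+d_n$ for some $d_n\in D(0)\setminus\{0\}$ with $d_n\to0$.

**Definition 2.2.** [9] Problem (OP) is *LP well-posed* if it has exactly one minimizer and all its LP-minimizing sequences converge to that point. Problem (SOP) is

(i) *LP well-posed at* $\bar x$ if all its LP-minimizing sequences at $\bar x$ converge to $\bar x$;

(ii) *strongly DH-well-posed at* $\bar x$ if $\inf_{\alpha>0}\operatorname{diam}L(q,\alpha)=0$ for every $q\in D(0)$;

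(iii) *strongly B-well-posed at* $\bar x$ if $\Phi$ is upper semicontinuous at $0$.

In [9] the point $\bar x$ is also required to be *$l$-minimal*: for $x\in M$, $F(x)\le^lF(\bar x)$ implies $F(\bar x)\le^lF(x)$. Our proofs do not use this requirement.

## 3. LP and strong DH-well-posedness under a coradiant order

**Theorem 3.1.** *Let $\bar x\in M$. If $D+D(0)=D$ and $f(\bar x)=0$, then the following statements are equivalent:*

(i) *(SOP) is LP well-posed at $\bar x$.*

(ii) *(SOP) is strongly DH-well-posed at $\bar x$.*

(iii) $\inf_{\alpha>0}\operatorname{diam}G(\alpha)=0$.

(iv) *(OP) is LP well-posed.*

*Proof.* Since $f\ge0=f(\bar x)$, the point $\bar x$ minimizes $f$ on $M$ and belongs to every $G(\alpha)$.

(i)⇒(ii). Suppose that $\inf_{\alpha>0}\operatorname{diam}L(q,\alpha)>2\varepsilon>0$ for some $q\in D(0)$. Choose $x_n\in L(q,1/n)$ with $\|x_n-\bar x\|>\varepsilon$. This sequence is LP-minimizing for (SOP) at $\bar x$: take $d_n=q/n$ if $q\ne0$, and if $q=0$, take $d_n=u/n$ and use $D+u/n\subseteq D$. This contradicts (i).

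(ii)⇒(iii). It suffices to show that
$$G(\alpha)\subseteq L(u,\alpha)\qquad\text{for all }\alpha>0. \tag{3}$$
Let $x\in G(\alpha)$ and $b\in F(\bar x)$. As $f(x)\le\alpha$, some $z\in F(x)+D$ satisfies $\|b-z\|<2\alpha$. By (1),
$$b+\alpha u=z+(\alpha u+b-z)\in F(x)+D+D(0)=F(x)+D .$$
Hence $x\in L(u,\alpha)$.

(iii)⇒(iv). An LP-minimizing sequence $\{x_n\}$ for (OP) lies eventually in each $G(\alpha)$, $\alpha>0$. Therefore
$$\limsup_{n\to\infty}\|x_n-\bar x\|\le\inf_{\alpha>0}\operatorname{diam}G(\alpha)=0.$$
Applied to constant sequences, this also shows that $\bar x$ is the only minimizer.

(iv)⇒(i). If $\{x_n\}$ is LP-minimizing for (SOP) at $\bar x$, then $0\le f(x_n)\le\|d_n\|\to0$ by (2). So it is LP-minimizing for (OP), and it converges to the unique minimizer $\bar x$. □

**Remark 3.2.** The equivalence (i)⇔(iv) is [9, Theorem 5.6] without the hypothesis $M=\operatorname{Dom}(F)$. The equivalences (ii)⇔(iii) and (ii)⇔(iv) are [9, Theorem 5.10] and [9, Corollary 5.12].

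The $l$-minimality assumed in those results follows from any of the four conditions. Indeed, if $x\in M$ and $F(x)\le^lF(\bar x)$, then $f(x)=0$ by (2), so $x=\bar x$ by (iv).

## 4. Strong B-well-posedness under a coradiant order

Theorem 5.13 of [9] asserts that conditions (i) and (ii) below are equivalent whenever $\bar x$ is $l$-minimal, $D+D(0)=D$ and $f(\bar x)=0$. Its proof compares $\Phi(\alpha)$ and $G(\alpha)$ for $\alpha>0$. Upper semicontinuity, however, also depends on the values at $0$. When $f(\bar x)=0$, these are
$$\begin{aligned}\Phi(0)&=\{x\in\operatorname{cl}M: F(\bar x)\subseteq F(x)+D\},\\ G(0)&=\{x\in M: F(\bar x)\subseteq\operatorname{cl}(F(x)+D)\},\end{aligned} \tag{4}$$
and they may differ.

**Theorem 4.1.** *Let $\bar x\in M$. If $D+D(0)=D$ and $f(\bar x)=0$, then any two of the following statements imply the third:*

(i) *(SOP) is strongly B-well-posed at $\bar x$.*

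(ii) *$G$ is upper semicontinuous at $0$.*

(iii) $\Phi(0)=G(0)$.

*Proof.* By (2), (3) and $c\ge1$,
$$\Phi(\alpha)\subseteq G(\alpha)\subseteq L(ce,\alpha)\subseteq\Phi(c\alpha)\qquad\text{for all }\alpha>0.$$
So an open set contains $\Phi(\alpha)$ for all small $\alpha>0$ iff it contains $G(\alpha)$ for all small $\alpha>0$. Let $\mathcal V$ be the family of these open sets.

Statement (i) says that every open superset of $\Phi(0)$ belongs to $\mathcal V$, and (ii) says the same of $G(0)$. Hence (i) and (ii) are equivalent under (iii).

Now assume (i) and (ii). By (4), $\Phi(0)\cup G(0)\subseteq G(\alpha)$ for all $\alpha>0$, so every member of $\mathcal V$ contains both sets. If a point $x$ lies outside one of them, then $X\setminus\{x\}\in\mathcal V$, and so $x$ lies outside the other. This proves (iii). □

**Corollary 4.2.** *Let $D+D(0)=D$ and $f(\bar x)=0$. Assume that $F(x)+D$ is closed for each $x\in M$, and that $M$ is closed or equals $\operatorname{Dom}(F)$. Then (SOP) is strongly B-well-posed at $\bar x$ iff $G$ is upper semicontinuous at $0$.*

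*Proof.* Since $\Phi(0)\subseteq\operatorname{cl}M\cap\operatorname{Dom}(F)=M$, formula (4) gives $\Phi(0)=G(0)$. Apply Theorem 4.1. □

The final example shows that, without condition (iii) of Theorem 4.1, neither of (i) and (ii) implies the other.

**Example 4.3.** Let $X=Y=\mathbb R$, $D=D(0)=[0,+\infty)$, $e=1$ and $\bar x=0$. In both cases below, $D+D(0)=D$, $f(\bar x)=0$ and $\bar x$ is $l$-minimal, so all hypotheses of [9, Theorem 5.13] hold.

(a) Let $M=\{0,1\}$, $F(0)=\{0\}$, $F(1)=(0,1)$, and $F(x)=\emptyset$ otherwise. Then $f(0)=f(1)=0$ and $G(\alpha)=\{0,1\}$ for all $\alpha\ge0$. Thus $G$ is upper semicontinuous at $0$. However, $\Phi(0)=\{0\}$, while $\Phi(\alpha)=\{0,1\}$ for $\alpha>0$. So (SOP) is not strongly B-well-posed at $\bar x$.

(b) Let $M=[0,1)$ and $F(x)=\{0\}$ for all $x\in\mathbb R$. Then $\Phi(\alpha)=[-\alpha,1+\alpha]$ for all $\alpha\ge0$, so (SOP) is strongly B-well-posed at $\bar x$. However, the open set $(-1,1)$ contains $G(0)=[0,1)$ and contains none of the sets $G(\alpha)=[-\alpha,1+\alpha]$, $\alpha>0$. So $G$ is not upper semicontinuous at $0$.
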